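# A short proof of strong convergence for a split variational inequality algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Zhu proved the strong convergence of a projection algorithm for a split variational inequality in a Hilbert space. One operator in their problem is inverse strongly $\psi$-monotone, and the other is pseudomonotone, Lipschitz and weakly sequentially continuous. We give a short, self-contained proof of their theorem. It needs no preliminary bound on the iterates, no auxiliary lemma on real sequences and no maximal monotone operators. It also shows that several of the original assumptions can be relaxed.

## 1. Introduction

A split problem asks for a solution of one problem whose image under a given map solves a second one. The model case is the split feasibility problem, for which Byrne [2] introduced the CQ algorithm. Censor, Gibali and Reich [3] studied the version in which both problems are variational inequalities.

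Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For operators $f,g:C\to H$ and $\psi:C\to C$, write

$$VI(C,g)=\{p\in C:\langle g(p),x-p\rangle\ge0,\ \forall x\in C\},$$
$$VI(C,f,\psi)=\{p\in C:\langle f(p),\psi(x)-\psi(p)\rangle\ge0,\ \forall x\in C\}.$$

Zhu and Zhu [11] considered the problem of finding a point of

$$\Gamma=VI(C,f,\psi)\cap\psi^{-1}(VI(C,g)).\tag{1}$$

Their algorithm combines a viscosity step in the sense of Moudafi [6] with an extragradient-type step. Their main result [11, Theorem 3.4] states that it converges strongly.

The proof in [11] first bounds the iterates and then derives a series of separate residual estimates. It identifies weak cluster points by maximal monotonicity for $f$. For $g$ it uses the perturbation argument found in Vuong [9] and Boţ, Csetnek and Vuong [1]. It concludes with the sequence lemmas of Xu [10] and Maingé [5].

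Known tools shorten the concluding part of such proofs. Saejung and Yotkaew [7] combine the two sequence lemmas into one. For a related viscosity iteration, Sulaver [8, Lemmas 2.1 and 2.2] uses a single inequality of the same form as (15) below and divides the residual by the viscosity weight. That argument is the closest to ours that we know. These routes still bound the whole sequence first and still require a lemma on a perturbed scalar recursion. They also leave the pseudomonotone operator to be treated separately.

After the familiar substitution $w=\psi(x)$, our proof makes two further simplifications.

* We set aside the steps that shrink the squared distance to the selected solution by a prescribed factor. At the remaining steps, one inequality gives boundedness, vanishing residuals and strong convergence together. No perturbed recursion is left to solve. The final comparison with the last such step is an idea of Maingé [5].
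* Weak cluster points are identified for both operators by one fixed test point on a segment in $C$. This replaces both the maximal monotonicity argument and the sequence of perturbed test points.

The only results used without proof are the basic properties of projections and weak convergence, and Banach's contraction principle.

## 2. Preliminaries

An operator $A:C\to H$ is called

* *monotone* if $\langle A(x)-A(y),x-y\rangle\ge0$ for all $x,y\in C$;
* *$\tau$-strongly monotone* ($\tau>0$) if $\langle A(x)-A(y),x-y\rangle\ge\tau\|x-y\|^2$ for all $x,y\in C$;
* *$\varpi$-inverse strongly $\psi$-monotone* ($\varpi>0$) if $\langle A(x)-A(y),\psi(x)-\psi(y)\rangle\ge\varpi\|A(x)-A(y)\|^2$ for all $x,y\in C$, and *$\varpi$-inverse strongly monotone* if this holds with $\psi=I$;
* *pseudomonotone on $C$* if $\langle A(y),x-y\rangle\ge0$ implies $\langle A(x),x-y\rangle\ge0$ for all $x,y\in C$;
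* *weakly sequentially continuous* if $p_n\rightharpoonup p$ in $C$ implies $A(p_n)\rightharpoonup A(p)$.

The metric projection $\mathrm{proj}_C$ is nonexpansive. A point $z\in C$ equals $\mathrm{proj}_C[\xi]$ if and only if

$$\langle z-\xi,z-y\rangle\le0,\quad\forall y\in C.\tag{2}$$

Part (i) of the next lemma is Minty's lemma in the form given by Cottle and Yao [4]. Part (ii) is classical for monotone operators, and for operators pseudomonotone on all of $H$ it can be found in [1, 9]. We prove both parts by one construction.

**Lemma 2.1.** *Let $A:C\to H$ be Lipschitz and pseudomonotone on $C$.*

*(i) $VI(C,A)=\{p\in C:\langle A(x),x-p\rangle\ge0,\ \forall x\in C\}$. In particular, this set is closed and convex.*

*(ii) Assume also that $A$ is monotone or weakly sequentially continuous. Let $p_n\in C$ and $s_n>0$ satisfy $p_n\rightharpoonup p$, $\liminf s_n>0$ and $p_n-\mathrm{proj}_C[p_n-s_nA(p_n)]\to0$. Then $p\in VI(C,A)$.*

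*Proof.* (i) The inclusion $\subset$ follows from pseudomonotonicity. Conversely, let $p\in C\setminus VI(C,A)$. By the continuity of $A$, there are $x\in C$ and a small $\theta\in(0,1)$ such that

$$\langle A(p),x-p\rangle<0\quad\text{and}\quad\langle A(x'),x'-p\rangle<0,\quad\text{where }x'=p+\theta(x-p)\in C.\tag{3}$$

So $p$ does not belong to the right-hand set.

(ii) Since $C$ is weakly closed, $p\in C$. Put $\bar p_n=\mathrm{proj}_C[p_n-s_nA(p_n)]$. For $y\in C$, (2) gives

$$\langle A(p_n),y-\bar p_n\rangle\ge s_n^{-1}\langle p_n-\bar p_n,y-\bar p_n\rangle\to0.$$

As $\{A(p_n)\}$ is bounded and $p_n-\bar p_n\to0$, we get

$$\liminf_{n\to\infty}\langle A(p_n),y-p_n\rangle\ge0,\quad\forall y\in C.\tag{4}$$

Suppose that $p\notin VI(C,A)$ and take $x,x'$ as in (3). Then $\langle A(x'),x'-p_n\rangle$ has a negative limit. If $A$ is monotone, this quantity is at least $\langle A(p_n),x'-p_n\rangle$, which contradicts (4).

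If $A$ is weakly sequentially continuous, note that pseudomonotonicity still forces $\langle A(p_n),x'-p_n\rangle<0$ for large $n$. For such $n$,

$$\langle A(p_n),x-p_n\rangle<\langle A(p_n),x-x'\rangle\to(1-\theta)\langle A(p),x-p\rangle<0,$$

which again contradicts (4). ∎

## 3. Main results

The following assumptions hold throughout this section.

* $\psi:C\to C$ is $\tau$-strongly monotone and $\psi(C)=C$.
* $h:C\to C$ is $\rho$-Lipschitz with $\rho<\tau$.
* $f:C\to H$ is $\varpi$-inverse strongly $\psi$-monotone.
* $g:C\to H$ is pseudomonotone, $L$-Lipschitz ($L>0$) and weakly sequentially continuous on $C$.
* The set $\Gamma$ in (1) is nonempty.

Fix sequences $\{t_n\},\{\alpha_n\}\subset[0,1]$ and $\{\zeta_n\}\subset(0,\infty)$, and constants $\beta,\varrho,\varsigma\in(0,1)$ and $\alpha\in(0,2)$. The method below is [11, Algorithm 3.1], with the viscosity weights denoted by $t_n$.

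**Algorithm 3.1.** Choose $x_0\in C$. For $n=0,1,2,\dots$, perform the following steps.

*Step 1.* Put
$$z_n=\mathrm{proj}_C\big[t_nh(x_n)+(1-t_n)(\psi(x_n)-\zeta_nf(x_n))\big].\tag{5}$$

*Step 2.* Let $\lambda_n$ be the first of the numbers $\beta,\beta\varrho,\beta\varrho^2,\dots$ for which $y_n=\mathrm{proj}_C[z_n-\lambda_ng(z_n)]$ satisfies
$$\lambda_n\|g(y_n)-g(z_n)\|\le\varsigma\|y_n-z_n\|.\tag{6}$$
Put $v_n=z_n-y_n+\lambda_ng(y_n)$. Take $u_n=z_n$ if $y_n=z_n$, and otherwise take
$$u_n=\mathrm{proj}_C\Big[z_n-\alpha(1-\varsigma)\frac{\|z_n-y_n\|^2}{\|v_n\|^2}\,v_n\Big].\tag{7}$$

*Step 3.* Define $x_{n+1}\in C$ by
$$\psi(x_{n+1})=(1-\alpha_n)\psi(x_n)+\alpha_nu_n.\tag{8}$$

The next proposition is the standard analysis of Step 2. The computation follows [11] and is included in full.

**Proposition 3.2.** *(i) The search in Step 2 terminates, and $\min\{\beta,\varrho\varsigma/L\}\le\lambda_n\le\beta$.*

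*(ii) If $y_n\ne z_n$, then $v_n\ne0$. Put $r_n=\|z_n-y_n\|^2/\|v_n\|$ in this case, and $r_n=0$ otherwise. Then*
$$\|u_n-q\|^2\le\|z_n-q\|^2-\alpha(2-\alpha)(1-\varsigma)^2r_n^2,\quad\forall q\in VI(C,g).\tag{9}$$

*Proof.* (i) Every trial value not exceeding $\varsigma/L$ satisfies (6). So the search stops, and either $\lambda_n=\beta$ or $\lambda_n/\varrho>\varsigma/L$.

(ii) We may assume that $y_n\ne z_n$. Take $q\in VI(C,g)$, which is possible because $\Gamma\neq\emptyset$. Using in turn $\langle g(y_n),y_n-q\rangle\ge0$, then (2), then $\langle g(z_n),z_n-q\rangle\ge0$, we have

$$\langle v_n,y_n-q\rangle\ge\langle z_n-y_n,y_n-q\rangle\ge\lambda_n\langle g(z_n),y_n-q\rangle\ge\lambda_n\langle g(z_n),y_n-z_n\rangle.$$

Adding $\langle v_n,z_n-y_n\rangle$ and using (6) gives

$$\langle v_n,z_n-q\rangle\ge\|z_n-y_n\|^2-\lambda_n\langle g(z_n)-g(y_n),z_n-y_n\rangle\ge(1-\varsigma)\|z_n-y_n\|^2.$$

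Hence $v_n\ne0$. Since the projection in (7) is nonexpansive and fixes $q$,

$$\|u_n-q\|^2\le\|z_n-q\|^2-2\alpha(1-\varsigma)^2r_n^2+\alpha^2(1-\varsigma)^2r_n^2.\qquad∎$$

**Remark 3.3.** Strong monotonicity gives $\|\psi(x)-\psi(y)\|\ge\tau\|x-y\|$. Thus $\psi$ is a bijection of $C$ with a $(1/\tau)$-Lipschitz inverse, and (8) determines $x_{n+1}$. Put

$$w_n=\psi(x_n),\qquad F=f\circ\psi^{-1},\qquad\phi=h\circ\psi^{-1},\qquad\kappa=\rho/\tau<1.$$

Then $\phi$ is a $\kappa$-contraction. The operator $F$ is $\varpi$-inverse strongly monotone, hence monotone and Lipschitz. Since $\psi(C)=C$,

$$S:=\psi(\Gamma)=VI(C,F)\cap VI(C,g).$$

This nonempty set is closed and convex by Lemma 2.1(i). So the contraction $\mathrm{proj}_S\circ\phi$ has a unique fixed point $q$. By (2), applied to $S$, the point $q^*=\psi^{-1}(q)$ is the unique element of $\Gamma$ with

$$\langle h(q^*)-\psi(q^*),\psi(y)-\psi(q^*)\rangle\le0,\quad\forall y\in\Gamma.\tag{10}$$

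**Theorem 3.4.** *In addition to the assumptions of this section, suppose that*

*(A1) $t_n\to0$ and $\sum_n\alpha_nt_n=\infty$;*

*(A2) $0<\liminf\zeta_n\le\limsup\zeta_n<2\varpi$.*

*Then the iterates $x_n$ of Algorithm 3.1 converge in norm to the unique solution $q^*\in\Gamma$ of (10).*

*Proof.* With the notation of Remark 3.3, put

$$e_n=\|w_n-q\|,\qquad d_n=\|z_n-w_n\|,\qquad b=\phi(q)-q,\qquad\mu=\tfrac12(1-\kappa^2).$$

Since $\|x_n-q^*\|\le e_n/\tau$, it suffices to show that $e_n\to0$.

*The basic inequality.* Applying (2) to (5) gives

$$t_n\langle z_n-\phi(w_n),z_n-q\rangle+(1-t_n)\langle z_n-w_n+\zeta_nF(w_n),z_n-q\rangle\le0.\tag{11}$$

For the first term, write $z_n-\phi(w_n)=(z_n-q)-(\phi(w_n)-\phi(q))-b$. Since $2\kappa e_n\|z_n-q\|\le\kappa^2e_n^2+\|z_n-q\|^2$,

$$2\langle z_n-\phi(w_n),z_n-q\rangle\ge\|z_n-q\|^2-\kappa^2e_n^2-2\langle b,z_n-q\rangle.\tag{12}$$

For the second term, use $\langle F(q),z_n-q\rangle\ge0$ and $z_n-q=(w_n-q)+(z_n-w_n)$ to get

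$$\langle F(w_n),z_n-q\rangle\ge\varpi\|F(w_n)-F(q)\|^2-\|F(w_n)-F(q)\|\,d_n\ge-\frac{d_n^2}{4\varpi}.\tag{13}$$

Inserting (12), (13) and the identity $2\langle z_n-w_n,z_n-q\rangle=\|z_n-q\|^2-e_n^2+d_n^2$ into (11) yields

$$\|z_n-q\|^2\le(1-2\mu t_n)e_n^2-(1-t_n)\Big(1-\frac{\zeta_n}{2\varpi}\Big)d_n^2+2t_n\langle b,z_n-q\rangle.\tag{14}$$

By (9), (A1) and (A2), there are therefore $c>0$ and $N$ such that

$$\|u_n-q\|^2\le(1-2\mu t_n)e_n^2-c(d_n^2+r_n^2)+2t_n\langle b,z_n-q\rangle,\quad\forall n\ge N.\tag{15}$$

*The contracting steps.* Let

$$J=\{n\ge N:\|u_n-q\|^2>(1-\mu t_n)e_n^2\}.$$

By (8) and convexity, $e_{n+1}^2\le(1-\alpha_n)e_n^2+\alpha_n\|u_n-q\|^2$. Hence

$$e_{n+1}^2\le(1-\mu\alpha_nt_n)e_n^2,\quad\forall n\ge N,\ n\notin J.\tag{16}$$

If $J$ is finite, then $e_n\to0$ because $\sum\alpha_nt_n=\infty$. So assume that $J$ is infinite.

*The remaining steps.* For $n\in J$, (15) gives $\mu t_ne_n^2+c(d_n^2+r_n^2)<2t_n\langle b,z_n-q\rangle$. In particular $t_n>0$, and

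$$\mu e_n^2+\frac{c}{t_n}(d_n^2+r_n^2)<2\langle b,z_n-q\rangle\le2\|b\|(e_n+d_n),\quad\forall n\in J.\tag{17}$$

From here until (18), all bounds and limits are taken along $J$.

Since $t_n\le1$, (17) gives $\mu e_n^2+cd_n^2\le2\|b\|(e_n+d_n)$, so $e_n$ and $d_n$ are bounded. Since $t_n\to0$, (17) then gives $d_n\to0$ and $r_n\to0$. The points $w_n$ and $z_n$ are bounded. So are $y_n$ and $v_n$, because $g$ is Lipschitz and $\|y_n-z_n\|\le\beta\|g(z_n)\|$. Consequently,

$$\|z_n-\mathrm{proj}_C[z_n-\lambda_ng(z_n)]\|^2=r_n\|v_n\|\to0,$$

and, by (5) and nonexpansiveness,

$$\|w_n-\mathrm{proj}_C[w_n-\zeta_nF(w_n)]\|\le d_n+t_n\|\phi(w_n)-w_n+\zeta_nF(w_n)\|\to0.$$

The step sizes $\lambda_n$ and $\zeta_n$ are bounded away from zero, and $z_n-w_n\to0$. Lemma 2.1(ii), applied to $g$ and to $F$, thus places every weak cluster point $p$ of $\{z_n\}_{n\in J}$ in $S$. By (10), each such $p$ satisfies $\langle b,p-q\rangle\le0$. Weak sequential compactness gives $\limsup\langle b,z_n-q\rangle\le0$.

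Now (17) yields $e_n\to0$, and then (15) yields $u_n\to q$. By (8),

$$e_{n+1}\to0\quad\text{as }n\to\infty,\ n\in J.\tag{18}$$

Finally, for any $n>\min J$, let $m(n)$ be the largest element of $J$ smaller than $n$. Then $m(n)\to\infty$, and (16) and (18) give $e_n\le e_{m(n)+1}\to0$. ∎

**Remark 3.5.** Theorem 3.4 contains [11, Theorem 3.4]. That theorem assumes (A2) together with

$$t_n\to0,\qquad\sum_nt_n=\infty,\qquad0<\liminf\alpha_n\le\limsup\alpha_n<1,\qquad0<\rho<\tau<2\varpi.$$

These conditions imply (A1) and $\rho<\tau$, and the operator assumptions of [11] include ours. The proof above does not use the weak continuity of $\psi$, the pseudomonotonicity of $g$ outside $C$, or the inequalities $\rho<1$ and $\tau<2\varpi$, all of which are assumed in [11]. It also allows $\alpha_n\equiv1$ or $\alpha_n\to0$, provided that (A1) holds.

For $\psi=I$ we have $\tau=1$, and Theorem 3.4 takes the following form, which contains [11, Corollary 3.6].

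**Corollary 3.6.** *Let $h:C\to C$ be a contraction and let $f:C\to H$ be $\varpi$-inverse strongly monotone. Let $g:C\to H$ be pseudomonotone, Lipschitz and weakly sequentially continuous on $C$. Suppose that $\Gamma_1=VI(C,f)\cap VI(C,g)$ is nonempty and that (A1) and (A2) hold. Then the iterates of Algorithm 3.1 with $\psi=I$ converge in norm to the unique point $q^*$ satisfying $q^*=\mathrm{proj}_{\Gamma_1}[h(q^*)]$.*
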